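\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,times}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bE}{\bm{E}}
\newcommand{\pmin}{\pi_{\min}}

\title{Reconstructing Training Data from Model Gradient: A Short Proof}
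\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Wang, Lee and Lei states that one gradient of a random two-layer network of width $m$ reveals the labels of a batch, and reveals its $d$-dimensional inputs up to error $\tilde O(\sqrt{d/m})$. We give a short proof that imports no guarantee for tensor decomposition. It consists of a union bound and one application of Gershgorin's theorem. From the last-layer gradient alone we obtain the better rate $\tilde O(d/m)$, by exhaustive search. From the first-layer gradient of the same query we obtain the rate $\tilde O(1/\sqrt m)$, in polynomial time. Each result implies the original bounds, including their dependence on the conditioning of the batch, up to sign symmetries that no method can resolve.
\end{abstract}

\section{INTRODUCTION}

In federated learning a client shares gradients and keeps its data. \citet{wang} showed how little this may hide: one gradient, taken at a random untrained network, determines a linearly independent batch. Their proof establishes concentration for a moment matrix and a moment tensor. It then adapts the recovery analysis of \citet{zhong}, which in turn rests on the joint diagonalization theory of \citet{kuleshov}. We ask two questions about this argument.

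\paragraph{Question 1:} {\em How much tensor perturbation theory does the theorem need?}

Very little. In the basis formed by the samples, the quotient of two slices of the moment tensor is nearly diagonal, so Gershgorin's theorem applies. One more contraction of the moment tensors gives the signs and the labels.

\paragraph{Question 2:} {\em Can so direct an argument give the stated dependence on the batch?}

Let $\pmin$ be the least singular value of the data. The theorem allows a factor $\pmin^{-2}$. The direct argument loses $\pmin^{-3}$: two factors for the change of basis and one for the eigenvalue gap. Our contribution is two short, independent ways to win the third factor back.

\begin{itemize}
\item The last-layer gradient is observed without noise. Any batch that fits it therefore has the right moments up to $\tilde O(d/m)$, the square of the usual sampling error. This proves the theorem from the observations used by \citet{wang}, with no matrix or tensor concentration inequality.
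\item The first-layer gradient gives a tensor whose first factor is exact, so one change of basis is free. This proves the same bounds in polynomial time. It also removes $d$ from the required width, which \citet{wang} had posed as a problem.
\end{itemize}

The first method is an exhaustive search. The original theorem states no running time, but its algorithm is meant to be efficient. We therefore also treat the empirical last-layer moments of that algorithm, in polynomial time and under two further conditions. Section~\ref{sec:discussion} explains why we do not expect a polynomial-time, last-layer method to cover every case.

\section{Related Work}

\paragraph{Gradient Inversion.}
The query, the use of Hermite moments and the use of an output bias are due to \citet{wang}. Their Appendix B also proposes a symmetrized first-layer tensor, without an error analysis. We use that tensor before symmetrization. \citet{liu} build on their theorem to study defenses. The fact that first-layer gradients lie in the span of the batch is used by \citet{dimitrov} and \citet{tansley}, and \citet{fornasier} make the same reduction for sums of ridge functions. For trained networks, \citet{shen} prove identifiability with polynomial activations, \citet{tansley} analyze exact fits of the last layer through kernel approximation, and \citet{cartis} prove uniqueness for analytic activations by a dimension count.

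\paragraph{Tensor Decomposition.}
Diagonalizing a quotient of two slices is Jennrich's method \citep{harshman,leurgans}. Our perturbation argument follows the pattern of \citet{goyal} and \citet{bhaskara}, with a different error model. Moment tensors for two-layer networks appear in \citet{janzamin}, and their restriction to an estimated subspace in \citet{zhong}. Our union bound is the Occam's razor argument of \citet{blumer}. We raise the success probability by the median trick of \citet{nemirovsky}, in the metric form used by \citet{hsu}.

\section{Preliminaries}

\paragraph{Notation:}
A tensor is a multilinear form, and $\|\cdot\|$ is its largest value on unit vectors. We write $\bT|_V$ for its restriction to a subspace $V$. The failure probability is $\delta\le 1/8$, and $\iota=\log(md/\delta)\ge2$. As in \citet{wang}, the symbols $\tilde O$, $\tilde\Omega$ and $\lesssim$ hide polynomial factors in the batch size $B$ and in $\iota$. The constants are described after Theorem~\ref{thm:main}. ``With high probability'' means with probability $1-O(\delta)$.

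\paragraph{Setup:}
The batch is $(\bx_i,y_i)_{i\in[B]}$, with unit vectors $\bx_i\in\R^d$ and labels $y_i\in\{\pm1\}$. For a 1-Lipschitz activation $\sigma$, let
\[
f(\bx)=b+\sum_{j=1}^m a_j\sigma(\bw_j^\top\bx),\qquad L=\frac12\sum_{i=1}^B(f(\bx_i)-y_i)^2 .
\]
The bias $b$ is a known constant and may be $0$. The gradient is queried once, at $a_j=1/m$ and independent $\bw_j\sim\cN(0,I_d)$. With residuals $r_i=f(\bx_i)-y_i$, its two parts are
\[
g_j:=\nabla_{a_j}L=\sum_i r_i\sigma(\bw_j^\top\bx_i),\qquad
\bg'_j:=m\nabla_{\bw_j}L=\sum_i r_i\sigma'(\bw_j^\top\bx_i)\,\bx_i .
\]

Batches are unordered. If $\sigma$ is even, we identify the sample $(\bx,y)$ with $(-\bx,y)$. If $\sigma+b$ is odd, we identify it with $(-\bx,-y)$. Remark~\ref{rmk:symmetry} gives the reason. The \emph{distance} between two batches is the least value of $\max_i(\|\bx_i-\hat\bx_i\|+|y_i-\hat y_i|)$ over orderings and representatives. It is a metric and can be computed by bipartite matching.

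\paragraph{Gaussian facts:}
Let $Z\sim\cN(0,1)$ and $\bw\sim\cN(0,I_d)$, and let $\mathrm{He}_p$ be the monic Hermite polynomial of degree $p$. Put
\[
h_p=\E[\sigma(Z)\mathrm{He}_p(Z)]=\E[\sigma^{(p)}(Z)],\qquad \mu=b+h_0,
\]
with derivatives in the sense of distributions. Let $H_p(\bw)$ be the symmetric tensor with $H_p(\bw)(\bu,\dots,\bu)=\mathrm{He}_p(\bu^\top\bw)$ for unit $\bu$. For unit $\bx$ and $p\ge1$, Stein's lemma gives
\begin{equation}\label{eq:stein}
\E[\sigma(\bw^\top\bx)H_p(\bw)]=h_p\bx^{\otimes p},\qquad
\E[\sigma'(\bw^\top\bx)H_{p-1}(\bw)]=h_p\bx^{\otimes(p-1)} .
\end{equation}
In particular $|h_p|\le\sqrt{(p-1)!}$. For unit $\bu_1,\dots,\bu_p$ and $q\ge2$, Gaussian hypercontractivity \citep[Chapter 5]{janson} gives
\begin{equation}\label{eq:hyper}
\|H_p(\bw)(\bu_1,\dots,\bu_p)\|_{L^q}\le\sqrt{p!}\,q^{p/2}.
\end{equation}
For independent copies $\xi_j$ of a real random variable $\xi$ and $q\ge2$, symmetrization and Khintchine's inequality give
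\begin{equation}\label{eq:average}
\Big\|\frac1m\sum_{j=1}^m\xi_j-\E\xi\Big\|_{L^q}\le2\sqrt{q/m}\,\|\xi\|_{L^q}.
\end{equation}
We apply \eqref{eq:average} to $n=\mathrm{poly}(B)$ averages at a time, with $\|\xi\|_{L^q}\le\mathrm{poly}(q)$. By Markov's inequality at $q=\log(n/\delta)$, all of them are within $\tilde O(m^{-1/2})$ of their means with high probability.

\section{Method}

Let $k$ be the least index $p\ge3$ with $h_p\ne0$. We recover the lines spanned by the samples from the order-$k$ member of the family
\[
\bT_p=\sum_{i=1}^B r_i\bx_i^{\otimes p}.
\]
The weights here are the actual residuals. Signs and labels may need one more order, so we define a set $\cP$ of one or two orders. Start with $\cP=\{k\}$. If $k=4$, add the least odd $p$ with $h_p\neq0$, when there is one. If $k=3$ and $\mu=0$, add the least even $p\ge2$ with $h_p\ne0$, when there is one. Thus $\cP=\{3\}$ for tanh and sigmoid, and $\cP=\{1,4\}$ for (Leaky)ReLU.

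\subsection{Estimating the Tensors}

An \emph{estimate} consists of a subspace $V\subseteq\R^d$ and tensors $(\hat\bT_p)_{p\in\cP}$ on $V$.

\paragraph{Last-layer estimate.}
Consider the functions
\begin{equation}\label{eq:class}
\phi(\bw)=\sum_{i=1}^B c_i\sigma(\bw^\top\bx_i'),\qquad |c_i|\le|\mu|+2,\quad\|\bx_i'\|=1 .
\end{equation}
Let $\cF$ be the finite set of those whose parameters lie in fixed minimal $\tau$-nets of the interval and the sphere. Rounding the parameters to the nets changes $\phi(\bw)$ by at most $C_0B\tau(1+\|\bw\|)$, where $C_0=|\sigma(0)|+|\mu|+3$. Choose $\tau$ so that
\begin{equation}\label{eq:mesh}
C_0B\tau\big(1+\sqrt{md/\delta}\big)=1/m .
\end{equation}
Then $\log|\cF|\lesssim d$. Find $\phi\in\cF$ minimizing $\max_j|\phi(\bw_j)-g_j|$, and set
\[
V=\mathrm{span}(\bx_1',\dots,\bx_B'),\qquad\hat\bT_p=\sum_i c_i(\bx_i')^{\otimes p}.
\]

\paragraph{First-layer estimate.}
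Set
\[
V=\mathrm{span}(\bg'_1,\dots,\bg'_m),\qquad
\hat\bT_p=\frac1{mh_p}\sum_{j=1}^m\big(\bg'_j\otimes H_{p-1}(\bw_j)\big)\big|_V .
\]

\subsection{Decomposing the Tensors}

Define the \emph{signature} of a sign $s\in\{\pm1\}$ and a label $y\in\{\pm1\}$ by
\[
\chi(s,y)=\big(s^p(\mu-y)\big)_{p\in\cP}.
\]
Algorithm~\ref{alg} accepts either estimate. A round in which some operation is undefined returns an arbitrary batch. Running times treat linear algebra as exact.

\begin{algorithm}[ht]
\caption{Gradient inversion from two slices}\label{alg}
\begin{algorithmic}[1]
\State {\bf\underline{Initialization:}} Query the gradient and form an estimate $(V,(\hat\bT_p)_{p\in\cP})$.
\For{$N=\lceil8\log(1/\delta)\rceil$ independent rounds}
\State Draw independent standard Gaussian vectors $\bu,\bv\in V$.
\State For $\bz\in\{\bu,\bv\}$, set $M_{\bz}=\hat\bT_3(\cdot,\cdot,\bz)$ if $k=3$, and $M_{\bz}=\hat\bT_4(\cdot,\cdot,\bz,\bu)$ if $k=4$.
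\State Compute unit eigenvectors $\tilde\bx_1,\dots,\tilde\bx_B$ of $M_{\bv}M_{\bu}^{-1}$, and their dual basis $\tilde\bz_1,\dots,\tilde\bz_B$.
\State Choose $(\hat s_i,\hat y_i)$ with signature nearest in $\ell_\infty$ to $\big(\hat\bT_p(\tilde\bz_i,\tilde\bx_i,\dots,\tilde\bx_i)\big)_{p\in\cP}$.
\State Record the candidate batch $(\hat\bx_i,\hat y_i)_{i\in[B]}$, where $\hat\bx_i=\hat s_i\tilde\bx_i$.
\EndFor
\State {\bf\underline{Output:}} The candidate that has more than $N/2$ candidates within the smallest distance of it.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We state the theorem and the propositions behind it here. Full proofs are in Appendix~\ref{sec:proofs}.

\begin{assumption}\label{ass}
The batch and the network satisfy three conditions.
\begin{itemize}
\item \textbf{Data:} $\|\bx_i\|=1$, $y_i\in\{\pm1\}$, and the $B$-th singular value $\pmin$ of $X=[\bx_1,\dots,\bx_B]$ is positive.
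\item \textbf{Activation:} $\sigma$ is 1-Lipschitz and $k\le4$. We write $\lambda=|h_k|$, so that $0<\lambda\le\sqrt6$.
\item \textbf{Bias:} $|\mu|\ne1$.
\end{itemize}
\end{assumption}

The last condition says that the limiting residuals $\mu-y_i$ are nonzero. The proof of \citet{wang} needs this too, and arranges it with a bias (their Remark 1). It holds with $b=0$ for (Leaky)ReLU, tanh and sigmoid, and with $b=2-h_0$ for every activation.

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption~\ref{ass} hold and let $m\ge\tilde\Omega\big(d/(\lambda^2\pmin^4)\big)$. With either estimate, and with probability at least $1-\delta$, the output of Algorithm~\ref{alg} can be matched to the batch so that
\begin{equation}\label{eq:main}
\hat y_i=y_i\quad\text{and}\quad\|\hat\bx_i-\bx_i\|\le\tilde O(\rho)\quad\text{for all }i,
\qquad\text{where }\rho=\frac{1}{\lambda\pmin^2}\sqrt{\frac dm}.
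\end{equation}
More precisely:
\begin{enumerate}
\item[(a)] The last-layer estimate reads only $g_1,\dots,g_m$ from the gradient and gives error $\tilde O(\rho^2)$.
\item[(b)] The first-layer estimate gives error $\tilde O(\rho/\sqrt d)$ in polynomial time. It needs only $m\ge\tilde\Omega\big(1/(\lambda^2\pmin^4)\big)$.
\end{enumerate}
\end{theorem}

The hidden constants depend only on $\sigma(0)$, on $\mu$, and on $(p,h_p)$ for the extra order $p\in\cP\setminus\{k\}$, if there is one.

Theorem 5.1 of \citet{wang} has $\min\{\nu,\lambda\}$ in place of $\lambda$, where $\nu$ is the first nonzero number among $|h_2|,|h_3|$. It assumes $B\le\tilde O(d^{1/4})$ and bounds the root mean square error. Its width condition therefore implies ours, and \eqref{eq:main} implies its conclusion, subject to the following correction.

\begin{remark}\label{rmk:symmetry}
The original statement omits the two identifications of samples, and it is false without them. If $\sigma$ is even, replacing $(\bx_i,y_i)$ by $(-\bx_i,y_i)$ leaves the loss unchanged as a function of the weights. If $\sigma$ is odd and $b=0$, so does replacing it by $(-\bx_i,-y_i)$. In the second case a nonzero bias removes the ambiguity. Some dependence on $\sigma$ beyond $\nu$ and $\lambda$ is also unavoidable, since an activation with $k=4$ can agree with $|z|$ on an arbitrarily long interval around $0$ without being even.
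\end{remark}

\subsection{Proof Sketch}

\paragraph{Residuals.}
Let $\gamma$ be the least $\ell_\infty$ distance between unequal signatures, and let $c_0=\frac14\min\{1,\gamma,||\mu|-1|\}$. By \eqref{eq:average}, once $m\ge\tilde\Omega(1)$ we have with high probability
\begin{equation}\label{eq:residual}
|r_i-(\mu-y_i)|\le c_0,\quad\text{and hence}\quad c_0\le|r_i|\le|\mu|+2,\qquad\text{for all }i.
\end{equation}
The proof of Theorem~\ref{thm:main} uses nothing else about the residuals.

\paragraph{Tensor method.}
Let $\Delta=\min\{\|\bx_i-t\bx_l\|:i\ne l,\ t\in\R\}$ be the sine of the least angle between two sample lines, with $\Delta=1$ if $B=1$. Then $\pmin\le\Delta\le1$. Write $\bar\bx_i$ for the orthogonal projection of $\bx_i$ onto $V$. We call an estimate \emph{$\eta$-accurate} if $\dim V\le B$ and, for all $i\in[B]$ and $p\in\cP$,
\begin{equation}\label{eq:accurate}
\|\bx_i-\bar\bx_i\|\le\eta\pmin,\qquad
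\hat\bT_p=\sum_{l=1}^B\bar\bx_l\otimes\big(r_l\bar\bx_l^{\otimes(p-1)}+\bE_{p,l}\big)
\quad\text{with}\quad\|\bE_{p,l}\|\le\eta\pmin\Delta .
\end{equation}
The first factor of each term carries no error.

\begin{proposition}\label{prop:decompose}
There is $K=\mathrm{poly}(B)$ with the following property. If \eqref{eq:residual} holds and the estimate is $\eta$-accurate with $\eta\le1/K$, then with probability at least $1-\delta$ over its own randomness, Algorithm~\ref{alg} returns a batch within distance $K\eta$ of the true one.
\end{proposition}

\paragraph{Accuracy of the estimates.}
Either of the next two propositions completes the proof of \eqref{eq:main}.

\begin{proposition}\label{prop:last}
If $m\ge\tilde\Omega(d/(\lambda^2\pmin^4))$, then with high probability the last-layer estimate is $\tilde O(\rho^2)$-accurate.
\end{proposition}

\begin{proposition}\label{prop:first}
If $m\ge\tilde\Omega(1/(\lambda^2\pmin^4))$, then with high probability the first-layer estimate is $\tilde O(\rho/\sqrt d)$-accurate.
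\end{proposition}

\section{Conclusion and More Discussions}\label{sec:discussion}

The reconstruction theorem reduces to the perturbation of a diagonal matrix, once the tensor error is small in the sense of \eqref{eq:accurate}. Each layer of the gradient supplies such a tensor.

\subsection{Discussions}

\paragraph{On the empirical last-layer moments.}
Theorem~\ref{thm:main}(a) uses the query and the observations of \citet{wang}, but not their averages $\frac1m\sum_jg_jH_p(\bw_j)$. Appendix~\ref{sec:alternative} applies Proposition~\ref{prop:decompose} to those averages. It obtains the original bounds from the last layer in polynomial time when $h_2\ne0$, as for ReLU, and $\Delta\ge d^{-1/2}$. The original route depends on $\Delta$ as well: the bound of \citet[Table 1]{kuleshov} contains an incoherence factor, which is $\Delta^{-2}$ in our notation.

\paragraph{On nearly parallel samples.}
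A norm bound of order $\pmin^2$ on the tensor error cannot by itself give the labels. Take the sigmoid with $b=0$, so that $\mu=1/2$ and $h_p=0$ for even $p\ge2$. Put $\bx(t)=\sqrt{1-t^2}\,\be_1+t\be_2$. Compare the batch $\{\bx(t),-\bx(-t)\}$, both labelled $-1$, with the batch $\{\bx(-3t),-\bx(3t)\}$, both labelled $+1$. Each has $\pmin$ of order $t$. Yet for odd $p$ their limiting tensors $\sum_i(\mu-y_i)\bx_i^{\otimes p}$ differ by only $O(t^3)$. This is why we changed the estimate.

\subsection{Future Work}

We do not give one method that reads only the last layer, runs in polynomial time, and covers all of Assumption~\ref{ass}. For $B=1$ the pairs $(\bw_j,g_j)$ are, up to a common factor in the $g_j$, samples of a single-index model, and the original assumptions allow $h_1=h_2=0$. For links of generative exponent three, efficient statistical-query algorithms need about $d^{3/2}$ samples \citep{damian}. This is evidence, though not a proof, that no such method exists. We leave the question open for tanh and sigmoid. We have also not optimized the powers of $B$.

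\appendix
\section{Proofs}\label{sec:proofs}

Let $U$ be the span of the samples, and let $\bz_1,\dots,\bz_B\in U$ be their dual basis. Thus $\bz_i^\top\bx_l=\mathbf 1_{i=l}$ and $\|\bz_i\|\le1/\pmin$. Let $\bar X=[\bar\bx_1,\dots,\bar\bx_B]$, viewed as a map from $\R^B$ to $V$.

Suppose that $\dim V\le B$ and that the first inequality of \eqref{eq:accurate} holds with $\eta\le1/(2\sqrt B)$. Then $\|(X-\bar X)\bc\|\le\frac12\pmin\|\bc\|\le\frac12\|X\bc\|$ for all $\bc\in\R^B$, so $\|\bar X\bc\|\ge\frac12\|X\bc\|$. Hence $\bar X$ is invertible, and
\begin{equation}\label{eq:project}
\|\bar X^{-1}\|\le2/\pmin,\qquad \tfrac12\le\|\bar\bx_i\|\le1,\qquad\|\bar\bx_i-t\bar\bx_l\|\ge\Delta/2\quad(i\ne l,\ t\in\R).
\end{equation}

\subsection{Accuracy of the Last-layer Estimate}

We first convert ordinary norm bounds into \eqref{eq:accurate}.

\begin{lemma}\label{lem:convert}
Assume \eqref{eq:residual} and $\dim V\le B$. Suppose that $\|\bA-\bT_{p_0}\|\le\epsilon_1$ for some $p_0\ge2$ and some $\bA\in V^{\otimes p_0}$, and that $\|\hat\bT_p-\bT_p|_V\|\le\epsilon_2$ for all $p\in\cP$. If
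\[
\eta:=\frac{\epsilon_1}{c_0\pmin^2}+\frac{2\epsilon_2}{\pmin^2\Delta}\le\frac1{2\sqrt B},
\]
then the estimate is $\eta$-accurate.
\end{lemma}

\begin{proof}
We have $\bT_{p_0}(\cdot,\bz_i,\bx_i,\dots,\bx_i)=r_i\bx_i$, and the same contraction of $\bA$ lies in $V$. So $\|\bx_i-\bar\bx_i\|\le\epsilon_1/(c_0\pmin)\le\eta\pmin$, and \eqref{eq:project} applies. Expand the first factor of $\hat\bT_p-\bT_p|_V$ in the basis $(\bar\bx_l)$. The coefficient $\bE_{p,l}$ is the contraction with the $l$-th row of $\bar X^{-1}$, so its norm is at most $2\epsilon_2/\pmin\le\eta\pmin\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:last}]
Put $t=\log(|\cF|^2/\delta)/m$, so that $1/m\le t\lesssim d/m$. Fix a difference $\psi$ of two members of $\cF$. If $\mathbb P_{\bw}(|\psi(\bw)|>2/m)>t$, then the probability that $|\psi(\bw_j)|\le2/m$ for all $j$ is at most $e^{-tm}$. By a union bound, with probability at least $1-\delta$ every such difference satisfies
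\begin{equation}\label{eq:occam}
\max_j|\psi(\bw_j)|\le2/m\quad\Longrightarrow\quad\mathbb P_{\bw}\big(|\psi(\bw)|>2/m\big)\le t .
\end{equation}
With high probability we also have \eqref{eq:residual} and, by Markov's inequality, $\max_j\|\bw_j\|\le\sqrt{md/\delta}$. Fix weights with these three properties. The expectations below are over a fresh Gaussian vector $\bw$.

The function $g(\bw)=\sum_ir_i\sigma(\bw^\top\bx_i)$ has the form \eqref{eq:class}. Let $g^\circ\in\cF$ be its rounding. By \eqref{eq:mesh}, $\|g-g^\circ\|_{L^2}\le1/m$ and $|g^\circ(\bw_j)-g_j|\le1/m$ for all $j$. The minimizer $\phi$ fits at least as well, so \eqref{eq:occam} applies to $\psi=\phi-g^\circ$.

Let $Q=H_p(\bw)(\bu_1,\dots,\bu_p)$, with $p\in\cP$ and unit vectors $\bu_1,\dots,\bu_p$. Split according to whether $|\psi|\le2/m$ and use H\"older's inequality:
\[
|\E[(\phi-g)Q]|\le\frac3m\|Q\|_{L^2}+t^{1-1/\iota}\,\|\psi\|_{L^{2\iota}}\|Q\|_{L^{2\iota}}\lesssim\frac dm .
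\]
The last step uses \eqref{eq:hyper}, the bound $t^{-1/\iota}\le m^{1/\iota}\le e$, and $|\sigma(z)|\le|\sigma(0)|+|z|$. By \eqref{eq:stein}, $\E[(\phi-g)H_p(\bw)]=h_p(\hat\bT_p-\bT_p)$. Hence $\|\hat\bT_p-\bT_p\|\lesssim d/(\lambda m)$ on all of $\R^d$, for each $p\in\cP$. Apply Lemma~\ref{lem:convert} with $\bA=\hat\bT_k$. Since $\Delta\ge\pmin$,
\[
\eta\lesssim\frac{d}{\lambda\pmin^3m}=\lambda\pmin\,\rho^2\le\sqrt6\,\rho^2 ,
\]
and the width condition makes $\eta$ as small as the lemma requires.
\end{proof}

\subsection{Accuracy of the First-layer Estimate}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Clearly $V\subseteq U$. For the moment, define $\hat\bT_p$ by restricting to $U$ instead of $V$. Substituting the formula for $\bg'_j$ gives $\hat\bT_p=\sum_l\bx_l\otimes(r_l\bx_l^{\otimes(p-1)}+\bE_{p,l})$, where
\[
\bE_{p,l}=\frac{r_l}{h_p}\Big(\frac1m\sum_j\sigma'(\bw_j^\top\bx_l)H_{p-1}(\bw_j)-h_p\bx_l^{\otimes(p-1)}\Big)\Big|_U .
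\]
In a fixed orthonormal basis of $U$ the bracket has $B^{p-1}$ entries. By \eqref{eq:stein}, each is a centered average of independent copies of one variable. Since $|\sigma'|\le1$, the bounds \eqref{eq:hyper}, \eqref{eq:average} and \eqref{eq:residual} give $\|\bE_{p,l}\|\le\epsilon:=\tilde O(1/(\lambda\sqrt m))$ for all $p$ and $l$, with high probability.

It remains to show that $V=U$. Otherwise take a nonzero $\bu\in U$ orthogonal to every $\bg'_j$, and choose $i$ maximizing $|\bu^\top\bx_i|$. Then
\[
0=|\hat\bT_k(\bu,\bz_i,\bx_i,\dots,\bx_i)|\ge|\bu^\top\bx_i|\,\big(c_0-B\epsilon/\pmin\big)>0
\]
by the width condition, a contradiction. So $\bar\bx_i=\bx_i$, and \eqref{eq:accurate} holds with $\eta=\epsilon/\pmin^2=\tilde O(\rho/\sqrt d)$.
\end{proof}

\subsection{Perturbation Bound for the Decomposition}

\begin{claim}\label{claim:signature}
For a given vector $\bx$, the signature $\chi(s,y)$ determines the sample $(s\bx,y)$.
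\end{claim}

\begin{proof}
If $\sigma$ is even, then $k=4$ and the signature gives $y$, while $s$ is immaterial. Otherwise some odd Hermite coefficient is nonzero, so $\cP$ contains an odd order and we know $s(\mu-y)$. If $\mu\ne0$, its four possible values are distinct, because $|\mu|\ne1$. If $\mu=0$, we know $sy$. This suffices when $\sigma+b$ is odd. When it is not, $\cP$ also contains an even order, which gives $y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decompose}]
In this proof the hidden factors are polynomials in $B$ alone, and $K$ is large compared with them. The first three steps concern a single round.

\paragraph{The eigenvalue gap.}
Put $\alpha_i=\bu^\top\bar\bx_i$ and $\theta_i=\bv^\top\bar\bx_i/\alpha_i$. Given $\bu$, the difference $\theta_i-\theta_l$ is a centered Gaussian. By \eqref{eq:project}, its standard deviation is $\|\bar\bx_i/\alpha_i-\bar\bx_l/\alpha_l\|\ge\Delta/(2\|\bu\|)$ for $i\ne l$. Consider the four conditions
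\[
\|\bu\|\le4\sqrt B,\qquad\|\bv\|\le4\sqrt B,\qquad\min_i|\alpha_i|\ge\frac1{32B},\qquad\min_{i\ne l}|\theta_i-\theta_l|\ge\frac{\Delta}{64B^{5/2}} .
\]
By Markov's inequality and the bound $\mathbb P(|Z|\le t)\le t$, each fails with probability at most $1/16$, the last one conditionally on the first. So all four hold with probability at least $3/4$. Assume that they do.

\paragraph{The directions.}
Let $D=\mathrm{diag}(r_i\alpha_i^{k-2})$ and $\Lambda=\mathrm{diag}(\theta_i)$, so that $\|D^{-1}\|,\|\Lambda\|\lesssim1$. By \eqref{eq:accurate},
\[
M_{\bu}=\bar X(D+F_{\bu})\bar X^\top,\qquad M_{\bv}=\bar X(\Lambda D+F_{\bv})\bar X^\top ,
\]
where the rows of $F_{\bz}\bar X^\top$ are the contractions of the $\bE_{k,l}$ with $\bz$ (and with $\bu$, if $k=4$). These rows have norm $\lesssim\eta\pmin\Delta$, so \eqref{eq:project} gives $\|F_{\bu}\|,\|F_{\bv}\|\lesssim\eta\Delta$. Therefore $M_{\bu}$ is invertible and
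\[
M_{\bv}M_{\bu}^{-1}=\bar X(\Lambda+F)\bar X^{-1},\qquad F=(F_{\bv}-\Lambda F_{\bu})(D+F_{\bu})^{-1},\qquad\|F\|\lesssim\eta\Delta .
\]

The $i$-th Gershgorin disc of $\Lambda+F$ lies in the disc with center $\theta_i$ and radius $\sqrt B\|F\|$. Since $\eta\le1/K$, this radius is less than a third of the gap. Each of these disjoint discs thus holds exactly one eigenvalue $\hat\theta_i$, which is real because the spectrum is closed under conjugation. A real unit eigenvector $\bc$ for $\hat\theta_i$ satisfies $(\hat\theta_i-\theta_l)c_l=(F\bc)_l$, so $|c_l|\lesssim\eta$ for $l\ne i$. Hence $\bc=\pm\be_i+\tilde O(\eta)$ and $\|\bar X\bc\|=1+\tilde O(\eta)$. After reordering, there are therefore signs $s_i$ with
\begin{equation}\label{eq:vectors}
[\tilde\bx_1,\dots,\tilde\bx_B]=\bar X\big(\mathrm{diag}(s_i)+\tilde O(\eta)\big).
\end{equation}
In particular $\|s_i\tilde\bx_i-\bx_i\|\lesssim\eta$.

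\paragraph{The signs and labels.}
Inverting \eqref{eq:vectors} gives $\tilde\bz_i^\top\bar\bx_l=s_i\mathbf 1_{i=l}+\tilde O(\eta)$. So \eqref{eq:accurate} yields, for $p\in\cP$,
\[
\hat\bT_p(\tilde\bz_i,\tilde\bx_i,\dots,\tilde\bx_i)
=\sum_l(\tilde\bz_i^\top\bar\bx_l)\Big(r_l(\bar\bx_l^\top\tilde\bx_i)^{p-1}+O(\eta)\Big)
=s_i^pr_i+\tilde O(\eta).
\]
By \eqref{eq:residual}, the vector of these values is within $\gamma/4+\tilde O(\eta)<\gamma/2$ of $\chi(s_i,y_i)$. The round selects this signature. By Claim~\ref{claim:signature}, its candidate is within distance $R=\tilde O(\eta)$ of the true batch.

\paragraph{The choice among rounds.}
Call a candidate good if it is within $R$ of the true batch. By Hoeffding's inequality, more than half of the candidates are good, except with probability $e^{-N/8}\le\delta$. A good candidate then has a majority within distance $2R$, so the output has one too. That majority contains a good candidate. Hence the output is within $3R\le K\eta$ of the true batch.
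\end{proof}

\subsection{Proof of the Main Theorem}

Propositions~\ref{prop:last} and~\ref{prop:first} give $\eta=\tilde O(\rho^2)$ in case (a) and $\eta=\tilde O(\rho/\sqrt d)$ in case (b). In each case the width condition ensures $\eta\le1/K$, and \eqref{eq:residual} holds with high probability. By Proposition~\ref{prop:decompose}, the output is within distance $K\eta\le1$ of the batch. Unequal labels are at distance $2$, so all labels are correct. Under the width condition of \eqref{eq:main} we have $\rho\le1$, so both errors are $\tilde O(\rho)$. Dividing $\delta$ by a constant gives the stated probability. In case (b), the algorithm computes one span, forms tensors with $\mathrm{poly}(B)$ entries, and solves $N$ eigenvalue problems and at most $N^2$ matching problems of size $B$. This takes polynomial time. \qed

\section{Alternative Method}\label{sec:alternative}

This appendix is not needed for Theorem~\ref{thm:main}. It treats the empirical last-layer moments used by \citet{wang}. Suppose that $\nu=|h_2|>0$. Split $[m]$ into halves $J_1$ and $J_2$, and set
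\[
\hat P=\frac1{|J_1|h_2}\sum_{j\in J_1}g_jH_2(\bw_j),\qquad
\hat\bT_p=\frac1{|J_2|h_p}\sum_{j\in J_2}g_jH_p(\bw_j)\big|_V .
\]
Here $V$ is the range of the matrix $A$ obtained from $\hat P$ by keeping its $B$ eigenvalues of largest absolute value.

\begin{theorem}
Let Assumption~\ref{ass} hold, with $\nu>0$ and $\Delta\ge d^{-1/2}$, and let $m\ge\tilde\Omega\big(d/(\min\{\nu,\lambda\}^2\pmin^4)\big)$. With this estimate, Algorithm~\ref{alg} runs in polynomial time and satisfies \eqref{eq:main} with probability at least $1-\delta$, with $\min\{\nu,\lambda\}$ in place of $\lambda$.
\end{theorem}

\begin{proof}
We bound $\epsilon_1$ and $\epsilon_2$ in Lemma~\ref{lem:convert}.

\paragraph{The matrix.}
Let $\bar\sigma(z)=\sigma(z)\mathbf 1\{|z|\le2\sqrt\iota\}$. We have $\mathbb P(|Z|>2\sqrt\iota)\le2(\delta/md)^2$. So with high probability $\bar\sigma=\sigma$ at every $\bw_j^\top\bx_i$. By Cauchy--Schwarz, replacing $\sigma$ by $\bar\sigma$ moves $\E[\sigma(\bw^\top\bx_i)H_2(\bw)]$ by $O(1/m)$ in norm.

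For unit $\bu$, the variable $\bar\sigma(\bw^\top\bx_i)((\bu^\top\bw)^2-1)$ has subexponential norm $\kappa=O(\sqrt\iota)$. By Bernstein's inequality, an average of $n$ independent copies is within $O(\kappa)(\sqrt{q/n}+q/n)$ of its mean, except with probability $2e^{-q}$. The sphere has a $1/4$-net of at most $9^d$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net \citep[Sections 2.8, 4.2 and 4.4]{vershynin}. Take $q=\log(9^dB/\delta)$, apply a union bound, and sum over $i$ with the bounded weights $r_i$. Since $m\ge d$, this gives $\|\hat P-\bT_2\|\lesssim\nu^{-1}\sqrt{d/m}$. As $\bT_2$ has rank $B$,
\[
\epsilon_1:=\|A-\bT_2\|\le2\|\hat P-\bT_2\|\lesssim\nu^{-1}\sqrt{d/m}.
\]

\paragraph{The tensors.}
The space $V$ depends on the weights in $J_2$ only through the residuals, hence only through their components in $U$. Choose, as a function of $V$, an orthonormal basis of $\R^d$ that begins with a fixed basis of $U$ and whose first $\min\{2B,d\}$ vectors span a space containing $V$. The components in $U^\perp$ of the weights in $J_2$ are independent of their components in $U$ and of the weights in $J_1$. By rotation invariance, the coordinates of $(\bw_j)_{j\in J_2}$ in the chosen basis are therefore independent standard Gaussians. The coordinates of the $\bx_i$ are deterministic.

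For each $i$ and $p$, apply \eqref{eq:stein}--\eqref{eq:average} to the at most $(2B)^p$ leading entries of $\sigma(\bw^\top\bx_i)H_p(\bw)$ in these coordinates. Summing over $i$ gives $\epsilon_2\lesssim1/(\lambda\sqrt m)$ with high probability. Lemma~\ref{lem:convert} now yields
\[
\eta\lesssim\frac1{\pmin^2\sqrt m}\Big(\frac{\sqrt d}{\nu}+\frac1{\lambda\Delta}\Big)
\le\frac{2}{\min\{\nu,\lambda\}\,\pmin^2}\sqrt{\frac dm},
\]
and Proposition~\ref{prop:decompose} completes the proof.
\end{proof}

\end{document}
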